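# A Neighbor Makes Three: How Smooth Must an Embedding Be to Replace a Weak Source?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision learns source accuracies without labels by comparing triplets of conditionally independent sources. However, a region of embedding space may be covered by only two such sources. We ask when the votes of neighboring points can complete the triplet. For a $K$-Lipschitz label distribution in dimension $d$ with margin exponent $\alpha$, we determine the minimax error of the accuracies over all distributions of the embeddings. When neighbors are scarce, the squared error from $n$ points has order $K^{d\gamma}/n^{1+\gamma}$, where

$$\gamma=1+\frac{\sqrt{d^2+4d+(\alpha+2)^2}-(\alpha+2)}{d}.$$

This exponent is typically irrational: it is $\sqrt3$ for $d=4$ and $\alpha=2$. The upper bound extends one source to its neighbors and selects the radius without labels. The lower bound hides informative neighbors among nested decoy clusters. The bounds match up to constants, except for a $\log\log n$ factor at the threshold of learnability.

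## 1 Introduction

Label models combine noisy sources by estimating their accuracies from their agreements. The triplet method [7] does this in closed form, given three conditionally independent sources. Liger, due to Chen et al. [6], adds a pretrained embedding in two ways. It partitions the embedding space and solves triplets on each part, and it extends votes to points within a radius that is tuned on labeled data.

Partitioning creates a difficulty. Sources specialize, so a part can lack a triplet even when the dataset has many sources. With two sources, the votes alone cannot in general tell us which one to trust. Extension suggests a remedy: let the neighbors' votes be the third source. *How smooth must the embedding be for this to work?*

A natural guess is that a typical point needs a neighbor within the distance $1/K$ over which the label distribution changes, which requires $n\gtrsim K^d$. A birthday argument suggests instead that a few close pairs suffice, which requires only $n\gtrsim K^{d/2}$. The true threshold lies strictly between the two. Dense clusters can supply close pairs that are uninformative at one radius and informative at a smaller one, where further clusters can hide them again. This recursion produces a quadratic equation for the exponent.

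Our results are:

- An algorithm that recovers the accuracies of all sources on a part from one conditionally independent pair. It uses no labels, class balance, or smoothness constants (Theorem 1).
- A matching lower bound for every estimator. It places the threshold at $n\approx K^{d\gamma/(1+\gamma)}$ and gives the optimal generalization error of the label model (Theorem 2 and Corollary 1).
- A proof that $\gamma$ drops to $1$ when the distribution of the embeddings is known (Theorem 3).

## 2 Background

We set up the problem on a single part (Section 2.1) and then identify the information that two sources are missing (Section 2.2).

### 2.1 Problem Setup

We identify a point with its embedding $x\in[0,1]^d$ and use the $\ell_\infty$ metric. The distribution of $x$, called the *design*, is arbitrary and unknown. Each point has a hidden label $y\in\{-1,1\}$ and votes $\boldsymbol\lambda\in\{-1,0,1\}^m$, where $m\ge2$ and $0$ is an abstain. We observe $n\ge16$ i.i.d. copies of $(x,\boldsymbol\lambda)$.

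Our targets are the accuracies $a_i=\mathbb E[\lambda_iy]$. Dividing $a_i$ by the observable coverage gives the accuracy parameter of [6].

### 2.2 Label Model

Put $\lambda_0=\lambda_1\lambda_2$. For $0\le i\le m$, define

$$\mu_i=\mathbb E[\lambda_i],\qquad \beta_i=\tfrac12\big(\mathbb E[\lambda_i\mid y=1]-\mathbb E[\lambda_i\mid y=-1]\big).$$

For a fixed $b\in(0,1/4]$, we assume

$$\boldsymbol\lambda\perp x\mid y,\qquad \lambda_1\perp\lambda_2\mid y,\qquad \beta_1,\beta_2\ge b.\tag{1}$$

The first condition says that one set of source parameters describes the part, which is the model Liger fits. Errors may depend on the class, and $\lambda_3,\dots,\lambda_m$ may depend arbitrarily on the other sources.

The graphical model of [6] also lets coverage vary with $x$. In that case we keep the points on which both $\lambda_1$ and $\lambda_2$ vote and take $m=2$. This changes the design and nothing else, which is one reason to allow every design.

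**The missing information.** With balanced classes and two symmetric sources that never abstain, the distribution of the votes depends only on $a_1a_2$. The embedding reveals more. Let $\pi=\mathbb E[y]$ and $g(x)=\mathbb E[y\mid x]-\pi$. By (1),

$$\mathbb E[\lambda_i\mid x]=\mu_i+\beta_i\,g(x).\tag{2}$$

Any function of $x$ that correlates with $g$ therefore reveals the ratios $\rho_i=\beta_i/\beta_1$. These ratios suffice, by the identification argument of Hui and Walter [10].

**Lemma 1.** *Under (1),*

$$a_i=\frac{\mu_i\kappa+\rho_iv}{\sqrt{v+\kappa^2}},\qquad\text{where}\quad \kappa=\frac{\mu_1\rho_2+\mu_2-\rho_0}{2\rho_2},\quad v=\frac{\mu_0-\mu_1\mu_2}{\rho_2}.\tag{3}$$

*There are $c_b,C_b>0$ such that perturbing the $\mu_j$ and $\rho_j$ by at most $t\le c_b$ changes this expression by at most $C_bt$.*

## 3 Extension Algorithm

Algorithm 1 has two components. First, it extends $\lambda_1$ from a held-out set of *donors* and treats the extension as a new source. Given the donors, this source is a function of $x$, so (1) makes it conditionally independent of all the others. Second, it chooses the radius at which the new source agrees most significantly with $\lambda_1$.

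A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For dyadic $r$, we partition $[0,1]^d$ into the usual nested cubes of side $r$.

> **Algorithm 1.** Let $k=\lfloor n/8\rfloor$.
>
> 1. **Center.** Form $4k$ disjoint pairs of data points. Replace each pair $(x,\boldsymbol\lambda),(x',\boldsymbol\lambda')$ by the record $(x,W)$, where $W_j=(\lambda_j-\lambda_j')/2$ for $0\le j\le m$. Split the records into $2k$ donors, a selection fold of size $k$, and an estimation fold of size $k$.
> 2. **Extend.** Draw $J\sim\mathrm{Poisson}(k)$ and keep $\min(J,2k)$ donors. Round each donor's $W_1$ to a random sign with mean $W_1$. For each dyadic $r\ge n^{-3}$, let $\bar\lambda_r(x)$ be the majority of the donor signs in the cube of side $r$ containing $x$. It is $0$ on ties and on empty cubes.
> 3. **Select.** On the selection fold, compute $T_j(r)=\sum W_j\bar\lambda_r(x)$ and $N(r)=\sum\bar\lambda_r(x)^2$. Let $\hat r$ maximize $T_1(r)/\sqrt{N(r)}$, with $0/0=0$.
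> 4. **Estimate.** Compute the same sums $T_j'(\hat r)$ on the estimation fold. Evaluate (3) at $\hat\rho_j=T_j'(\hat r)/T_1'(\hat r)$ and the sample means $\hat\mu_j$. Return the result $\hat a_i$ clipped to $[-1,1]$, or $0$ if it is undefined.

## 4 Theoretical Analysis

We first bound the error of Algorithm 1 (Section 4.1) and then show that no method improves on it (Section 4.2). Proofs are in the appendix. The embedding enters through two conditions.

**Definition 1 (Smooth and informative embeddings).** Fix $\alpha>0$. For $0<\tau\le1/2$ and $K\ge16\tau$, the class $\mathcal P(K,\tau)$ consists of the distributions that satisfy (1) and

$$|g(x)-g(x')|\le K\|x-x'\|_\infty,\qquad \Pr(|g(x)|<u)\le(u/\tau)^\alpha\quad\text{for all }u>0.$$

The first condition is the label Lipschitzness of [6], with $K=2K_y$. The second says that the embedding usually moves the class balance by about $\tau$ or more. For balanced classes it is the margin condition of [12]. Some such condition is needed, since $g\equiv0$ is perfectly smooth and reveals nothing.

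Let $\gamma$ be the positive root of

$$\alpha\gamma=(2-\gamma)(\alpha+4+d\gamma).\tag{4}$$

This is the number in the abstract. Comparing the two sides at $1$ and at $2$ shows that $1<\gamma<2$. Define

$$\nu=n\Big(\frac{\tau}{K}\Big)^d,\qquad \varepsilon_n^2=\frac1{n\tau^2}+\frac1{n\tau^4\min(\nu,\nu^\gamma)}.$$

Under a uniform design, $\nu$ is roughly the number of points close enough to a given point to share its sign of $g$.

### 4.1 Accuracy Estimation Error

**Theorem 1.** *For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $d,\alpha,b,\delta$, with the following property. If $\varepsilon_n^2\log\log n\le c$, then for every distribution in $\mathcal P(K,\tau)$ and every source $i$, Algorithm 1 satisfies*

$$\Pr\big(|\hat a_i-a_i|\le C\varepsilon_n\big)\ge1-\delta.$$

When the hypothesis fails, the trivial bound $|\hat a_i-a_i|\le2$ is still $O(\varepsilon_n\sqrt{\log\log n})$. For fixed $\tau$ there are three regimes.

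- If $n\gtrsim K^d$, then $\varepsilon_n^2\asymp1/n$. The embedding gives the same rate as a third source or true labels.
- If $K^{d\gamma/(1+\gamma)}\ll n\ll K^d$, then $\varepsilon_n^2\asymp K^{d\gamma}/n^{1+\gamma}$. The accuracies can be learned even though almost every point may lack an informative neighbor.
- If $n\lesssim K^{d\gamma/(1+\gamma)}$, then $\varepsilon_n\gtrsim1$.

The main step is to show that a good radius exists for every design. Let $r_*$ be the largest dyadic number at most $\tau/(2K)$. For dyadic $q$, let $\mathcal B_q$ be the set of cubes of side $qr_*$. Write $k_B=k\Pr(x\in B)$, $g_B=\mathbb E[g(x)\mid x\in B]$, and $\phi(t)=t^2/(1+t)$. Omitting cubes of probability zero, put

$$G(q)=\frac1k\sum_{B\in\mathcal B_q}\phi(k_B),\qquad S(q)=\frac1{k\tau^2}\sum_{B\in\mathcal B_q}\phi(k_B)\,g_B^2.$$

Here $G$ measures the coverage of the extended source and $S$ measures its signal.

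**Lemma 2.** *For every distribution in $\mathcal P(K,\tau)$ there is a dyadic $q$ such that both $S(q)^2/G(q)$ and $q^{\alpha+4}$ are at least $c_{d,\alpha}\min(1,\nu)^\gamma$, where $c_{d,\alpha}>0$ depends only on $d$ and $\alpha$.*

In words, uninformative neighbors can drown the signal at one radius only by being numerous. The margin condition then forces them to carry signal at a smaller radius.

### 4.2 Limits of Extensions

**Theorem 2.** *Let $m=2$. There is $c>0$, depending only on $d$ and $\alpha$, such that every estimator $\hat a_1$ satisfies*

$$\sup_{\mathcal P(K,\tau)}\Pr\big(|\hat a_1-a_1|\ge c\min(1,\varepsilon_n)\big)\ge\tfrac14.$$

*This holds even if the estimator knows $K,\tau,\alpha$, the classes are exactly balanced, and both sources are symmetric and never abstain.*

For example, when $d=4$ and $\alpha=2$, the threshold is $n\approx K^{6-2\sqrt3}$.

The following informal picture explains (4). Divide the space into cells that hold $t\ll1$ points on average, and give $g$ a random sign on each. Only cells with at least two points are informative. Now put a $\theta^\alpha$ fraction of the mass into crowded *decoy* cells, where $g$ has amplitude and wavelength smaller by a factor $\theta$. Their pairs reduce the information per point from $t$ to $t^2/\theta^\alpha$.

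Each decoy is itself a small copy of the problem, so it leaks information unless it contains decoys of its own. The information per point therefore obeys

$$I(t)\approx\min_\theta\big\{t^2\theta^{-\alpha}+\theta^{\alpha+4}I(\theta^d)\big\}.$$

Substituting $I(t)=t^\gamma$ gives (4).

The same rate governs the generalization error on the part. Define the excess cross-entropy of a label model as $\mathbb E_{y,\boldsymbol\lambda}[-\log\widehat{\Pr}(y\mid\boldsymbol\lambda)]-H(y\mid\boldsymbol\lambda)$.

**Corollary 1.** *Restrict $\mathcal P(K,\tau)$ to two sources that never abstain, with each value of $(y,\boldsymbol\lambda)$ having probability at least $b^3$. Under the hypothesis of Theorem 1, some label model has excess cross-entropy $O(\varepsilon_n^2)$ with probability at least $1-\delta$. Every label model has excess cross-entropy $\Omega(\min(1,\varepsilon_n^2))$ with worst-case probability at least $1/4$.*

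Decoys work only because the learner cannot tell which cells are crowded.

**Theorem 3.** *Suppose that the estimator is given the design and $K,\tau,\alpha$. Then the bounds of Theorems 1 and 2 hold with $\gamma$ replaced by $1$. The upper bound is attained by a reweighted extension and needs no condition on $\varepsilon_n$.*

Knowing the design thus lowers the threshold to $K^{d/2}$. With an unknown design, the exponent $\gamma/(1+\gamma)$ moves from $2/3$ to $1/2$ as $\alpha$ goes from $0$ to $\infty$.

## 5 Related Work

**Weak supervision with embeddings.** Partitions, extension radii, and label Lipschitzness come from Liger [6]. Embroid [8] introduced neighborhood votes as additional sources for the triplet method and is the closest algorithm to ours. Both papers obtain $O(1/n)$ variance terms by assuming that the augmented votes follow their graphical model, with constants that depend on a minimum agreement rate. We derive the strength of the extended source from the smoothness of the embedding, including the regime where that strength vanishes.

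**Identification from few sources.** Hui and Walter [10] identify two tests from two populations with different class balances. Hanada and Futami [9] obtain $O_p(n^{-1/2})$ error when a fixed score defines such populations. The method of Zhu, Song, and Liu [15] needs only one source, but assumes that a point and its two nearest neighbors share a true label. Liu, Cheng, and Zhang [11] study when such models are identifiable. Our setting provides neither separated populations nor shared labels. The first condition in (1) is the conditional independence of views used in co-training [3].

**Sparse data.** The ratio in step 4 is a split-sample instrumental variables estimator [1]. The square-root threshold in Theorem 3 parallels those for many weak instruments [5] and uniformity testing [13]. Hiding light elements among heavy ones is the idea behind the exponent $2/3$ in closeness testing [2, 4, 14], and one level of our construction adapts it. To our knowledge, the nested construction, Lemma 2, and the exponent $\gamma$ are new.

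## 6 Conclusion

An embedding can replace the third source of a triplet long before typical points have informative neighbors. We determined the cost of this replacement and attained it with a radius chosen without labels. Our upper bounds assume that source parameters are constant on the part. The optimal rate when they also vary within it remains open.

# Appendix

Appendix A justifies the recovery formula, and Appendix B proves the results of Section 4. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d,\alpha,b,\delta$. In Lemma 2 and the lower bounds, they depend only on $d$ and $\alpha$.

## A Additional Algorithmic Details

**Proof of Lemma 1.** We have $\mathbb E[\lambda_i\mid y]=\mu_i+\beta_i(y-\pi)$ and $(y-\pi)^2=1-\pi^2-2\pi(y-\pi)$. Multiplying the expressions for $i=1$ and $i=2$ and using conditional independence gives

$$\mu_0=\mu_1\mu_2+\beta_1\beta_2(1-\pi^2),\qquad \beta_0=\mu_1\beta_2+\mu_2\beta_1-2\pi\beta_1\beta_2.$$

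Hence $\kappa=\pi\beta_1$, $v=\beta_1^2(1-\pi^2)$, and $v+\kappa^2=\beta_1^2$. Since $a_i=\mu_i\pi+\beta_i(1-\pi^2)$, formula (3) follows.

The true arguments of (3) lie in the compact set where all of them are at most $1/b$ in absolute value, $\rho_2\ge b$, and $v+\kappa^2\ge b^2$. The formula is smooth on a neighborhood of this set, which gives the last claim. ∎

## B Proofs

### B.1 Proofs for Section 4.1

Let $X_q=\{x:|g(x)|\ge\tau q\}$. Definition 1 and the bound $Kr_*\le\tau/2$ give

$$\Pr(X_q)\ge1-q^\alpha,\qquad |g_B|\ge\tau q/2\quad\text{for every }B\in\mathcal B_q\text{ that meets }X_q.\tag{5}$$

Let $q_0$ be the largest dyadic number with $q_0^\alpha\le1/2$. We prove the theorem first, followed by Lemmas 2 and 3, which it uses.

**Proof of Theorem 1.** We take $c$ sufficiently small; the hidden constants do not depend on it. Note that $1/n\le\varepsilon_n^2\le c$. Call an event *likely* if it fails with probability at most $\delta/10$.

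Since $\Pr(J>2k)\le1/k$, we may analyze the algorithm with exactly $J$ donors. Different cubes then have independent donors.

*Step 1: moments at a fixed radius.* Let $z_B$ be the vote of the extended source on a cube $B$. For use in Theorem 3, we allow this vote to be multiplied by a fixed weight $w_B\ge0$. In Algorithm 1, $w_B=1$. Define

$$V=\frac12\sum_Bk_Bg_Bw_Bz_B,\qquad \Gamma=\sum_Bk_Bw_B^2z_B^2,\qquad D=\sum_Bw_B^2\phi(k_B).$$

By (2), $\mathbb E[W_j\mid x]=\beta_jg(x)/2$. So, given the donors, $T_j$ has mean $\beta_jV$ and variance at most $\Gamma$, and $N$ has mean $\Gamma$.

The cube $B$ contains $\mathrm{Poisson}(k_B)$ donor signs, each with mean $\beta_1g_B/2$. By Lemma 3 and symmetry, every term of $\mathbb EV$ is nonnegative, and

$$\mathbb EV\gtrsim\sum_Bw_B\phi(k_B)g_B^2,\qquad \mathbb E\Gamma\le2D.\tag{6}$$

Moreover, $k_B^2g_B^2\operatorname{Var}(z_B)$ is at most $4k_B^2$ because $|g_B|\le2$, and at most $16k_B/b^2$ by Lemma 3. It is therefore $\lesssim\phi(k_B)$. Independence gives $\operatorname{Var}(V)\lesssim D$, and so

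$$\mathbb ET_j=\beta_j\mathbb EV,\qquad \operatorname{Var}(T_j)\lesssim D.\tag{7}$$

*Step 2: some candidate radius is good.* We claim that some candidate satisfies

$$(\mathbb EV)^2/D\gtrsim\varepsilon_n^{-2}.\tag{8}$$

Let $t=k(q_0r_*)^d/4$, so that $t\asymp\nu$.

If $t\ge8$, take $q=q_0$. The cubes with $k_B<t$ have total probability at most $1/4$. By (5), the cubes with both $k_B\ge t$ and $|g_B|\ge\tau q_0/2$ have total probability at least $1/4$. Lemma 3 gives $\mathbb EV\gtrsim k\tau\min(1,\tau\sqrt\nu)$. Since $D\le k$, we get

$$(\mathbb EV)^2/D\gtrsim n\min(\tau^2,\tau^4\nu)\ge\varepsilon_n^{-2}.$$

If $t<8$, then $\nu\lesssim1$, and we take $q$ from Lemma 2. By (6),

$$(\mathbb EV)^2/D\gtrsim k\tau^4S(q)^2/G(q)\gtrsim n\tau^4\min(1,\nu)^\gamma\gtrsim\varepsilon_n^{-2}.$$

It remains to check that $qr_*$ is a candidate. The bound $\varepsilon_n^2\le c$ implies $\nu\ge\min(1,\nu)^\gamma\ge1/(cn)$. In both cases $q\gtrsim1/(cn)$, and $r_*\gtrsim(\tau/K)^d=\nu/n\ge1/(cn^2)$. Thus $qr_*\ge n^{-3}$ for small $c$.

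*Step 3: the selected radius is good.* Consider the radius from Step 2. By (6)–(8) and the inequalities of Chebyshev and Markov, it is likely that $T_1\ge\mathbb ET_1/2$ and $N\lesssim D$. On this event,

$$Z:=T_1(\hat r)/\sqrt{N(\hat r)}\gtrsim1/\varepsilon_n.$$

There are at most $1+3\log_2n$ candidates. Condition on the donors, and apply Bernstein's inequality and the binomial lower tail bound to each candidate. For a suitable $L_n\lesssim\log\log n$, it is likely that all of them satisfy

$$T_1-\beta_1V\le\sqrt{2\Gamma L_n}+2L_n,\qquad \Gamma-N\le\sqrt{2\Gamma L_n}.$$

The second inequality implies $\Gamma\le2N+2L_n$.

Now evaluate everything at $\hat r$. Since $T_1\le N$, we have $N\ge Z^2$. For small $c$, we also have $Z^2\ge100L_n$. Hence $\Gamma\le3N$, and

$$\beta_1V\ge Z\sqrt N-\sqrt{6NL_n}-2L_n\ge\tfrac12Z\sqrt N\gtrsim\sqrt\Gamma/\varepsilon_n.$$

*Step 4: estimation.* Condition on the donors and the selection fold. By Chebyshev's inequality, it is likely that $|T_j'(\hat r)-\beta_jV|\lesssim\sqrt\Gamma$ for all $j\in\{0,1,2,i\}$. Together with Step 3, this gives $|\hat\rho_j-\rho_j|\lesssim\varepsilon_n$. It is also likely that $|\hat\mu_j-\mu_j|\lesssim n^{-1/2}\le\varepsilon_n$ for these $j$. Lemma 1 and a union bound finish the proof. ∎

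**Proof of Lemma 2.** We use two properties of $\phi$. First, $0\le\phi'\le1$. Second, if $t_1,\dots,t_M\ge0$ have sum $t$, then Cauchy–Schwarz gives

$$\sum_j\phi(t_j)\ge\frac{t^2}{M+t}\ge\frac{\phi(t)}M.\tag{9}$$

Let $q'\le q$ be dyadic with $2(q')^\alpha\le G(q)$. The first property and (5) give

$$\sum_{B\in\mathcal B_q}\phi\big(k\Pr(B\cap X_{q'})\big)\ge kG(q)-k(q')^\alpha\ge kG(q)/2.$$

Split each $B$ into its $(q/q')^d$ subcubes in $\mathcal B_{q'}$. Applying (9) and then the second part of (5), we obtain

$$S(q')\ge\tfrac18(q')^2(q'/q)^dG(q).\tag{10}$$

Similarly, applying (9) to all of $\mathcal B_{q_0}$ gives

$$S(q_0)\ge\frac{q_0^2}{4k}\cdot\frac{(k/2)^2}{(q_0r_*)^{-d}+k/2}\gtrsim\min(1,\nu).$$

Define

$$\omega(q)=\min\{1,S(q)/q^{\alpha+2}\},\qquad \Psi(q)=q^{\alpha+4}\omega(q)^\gamma.$$

Since $\Psi(q)\le q^{\alpha+4}$ and $\Psi(q_0)>0$, some dyadic $q$ maximizes $\Psi$. This $q$ satisfies

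$$q^{\alpha+4}\ge\Psi(q)\ge\Psi(q_0)\gtrsim\min(1,\nu)^\gamma.$$

It suffices to show that $S(q)^2/G(q)\gtrsim\Psi(q)$.

If $G(q)\ge2q^\alpha$, then (10) with $q'=q$ gives $S(q)^2/G(q)\ge q^4G(q)/64\ge\Psi(q)/32$.

Otherwise, let $q'=\theta q$ be the largest dyadic number with $2(q')^\alpha\le G(q)$. Then $\theta\le1/2$ and $G(q)<2(2\theta q)^\alpha$. By (10), $\omega(q')\ge\theta^d/4$. Since $\Psi(q')\le\Psi(q)$,

$$\theta^{\alpha+4+d\gamma}\le(4\omega(q))^\gamma.$$

Raise both sides to the power $(2-\gamma)/\gamma$. By (4), this gives $\theta^\alpha\le(4\omega(q))^{2-\gamma}$. Therefore

$$\frac{S(q)^2}{G(q)}\gtrsim\frac{q^{2\alpha+4}\omega(q)^2}{q^\alpha\omega(q)^{2-\gamma}}=\Psi(q).\qquad∎$$

**Lemma 3.** *Let $z\in\{-1,0,1\}$ be the sign of a sum of $\mathrm{Poisson}(t)$ independent signs, each with mean $\theta\ge0$. Then*

$$\mathbb Ez\ge\frac{\theta t}{4(1+t)},\qquad \mathbb Ez^2\le\min(1,t),\qquad \operatorname{Var}(z)\le\frac4{t\theta^2}.$$

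*If $t\ge8$, then also $\mathbb Ez\ge\frac18\min(1,\theta\sqrt{t/2})$.*

*Proof.* Let $f_j(\theta)$ be the mean of $z$ given $j$ signs. For $j=2i+1$, we have $f_j(0)=0$, and differentiating the binomial tail gives

$$f_j'(\theta)=j\binom{2i}{i}4^{-i}(1-\theta^2)^i.$$

Since $\binom{2i}i4^{-i}\ge(2j)^{-1/2}$, this derivative is at least $\sqrt{j/8}$ for $\theta\le j^{-1/2}$. For even $j\ge2$, deleting a random sign shows that $f_j=f_{j-1}$. Thus $f_j(\theta)\ge\frac14\min(1,\theta\sqrt j)$ for every $j$.

The number of signs is positive with probability $1-e^{-t}$, which lies between $t/(1+t)$ and $\min(1,t)$. For $t\ge8$, it is at least $t/2$ with probability at least $1/2$. These facts give the bounds on $\mathbb Ez$ and $\mathbb Ez^2$.

Finally, the sum has mean $t\theta$ and variance $t$. By Chebyshev's inequality, $\operatorname{Var}(z)\le4\Pr(z\ne1)\le4/(t\theta^2)$. ∎

### B.2 Proofs for Section 4.2

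For distributions on a countable set, write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over independent components and cannot increase under processing. Total variation distance is at most $\mathsf H$, and

$$\mathsf H^2\le\sum\frac{(P-P')^2}{P+P'}\le2\mathsf H^2.\tag{11}$$

**Proof of Theorem 2.**

*Step 1: two hypotheses.* Let $0<\Delta\le1/4$. Under hypothesis $h\in\{+,-\}$, the sources are conditionally independent with

$$\Pr(\lambda_i=y\mid y,x)=\frac{1+a_i}2,\qquad (a_1,a_2)=\big(\tfrac12+h\Delta,\ \tfrac12-h\Delta\big).$$

They satisfy (1). At a point with $\mathbb E[y\mid x]=g$, the votes have distribution $Q\cdot(1+g\psi_h)$, where

$$Q(\boldsymbol\lambda)=\frac{1+a_1a_2\lambda_1\lambda_2}4,\qquad \psi_h(\boldsymbol\lambda)=\frac{a_1\lambda_1+a_2\lambda_2}{1+a_1a_2\lambda_1\lambda_2}.$$

The distribution $Q$ does not depend on $h$, and

$$|\psi_h|\le1,\qquad \mathbb E_Q\psi_h=0,\qquad \mathbb E_Q\psi_+^2=\mathbb E_Q\psi_-^2,\qquad |\psi_+-\psi_-|\le6\Delta.\tag{12}$$

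*Step 2: nested cells.* To *$M$-split* a cube, cut it into a grid of $(2M)^d$ equal cubes and keep the $M^d$ whose indices are all even. The kept cubes are separated by at least their side length.

The level-$0$ cells come from $M_0$-splitting $[0,1/4]^d$, where $M_0=\lfloor K/(16\tau)\rfloor$. Their side, amplitude, and load are

$$r_0=\frac1{8M_0},\qquad u_0=\tau,\qquad t_0=\frac{40n}{M_0^d}\asymp\nu.$$

Put $\chi=d(2-\gamma)/\alpha$. By (4), $\chi=d\gamma/(\alpha+4+d\gamma)<1$. Let $t_*=2^{-(d+1)/(1-\chi)}$. While $t_\ell<t_*$, form level $\ell+1$ by $M_{\ell+1}$-splitting every level-$\ell$ cell, with

$$M_{\ell+1}=\big\lceil t_\ell^{-(2-\gamma)/\alpha}\big\rceil,\qquad \theta_\ell=\frac1{2M_{\ell+1}},\qquad \eta_\ell=\frac{\theta_\ell^\alpha}{41},$$

$$r_{\ell+1}=\theta_\ell r_\ell,\qquad u_{\ell+1}=\theta_\ell u_\ell,\qquad t_{\ell+1}=M_{\ell+1}^{-d}.$$

Each step has $t_{\ell+1}\ge2^{-d}t_\ell^\chi\ge2t_\ell$, so the process stops at a finite level $L$. The *sites* of a cell are the centers of the level-$L$ cells inside it.

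We now draw a random intensity measure $\Lambda$ and a function $g$ on the sites. All level-$0$ cells are *active*. Each active cell of level $\ell$ independently takes one of two forms.

- With probability $p_\ell=\eta_\ell t_\ell$ it is a *decoy*, and its children become active. We set $p_L=0$.
- Otherwise it is *plain*. It receives intensity $t_\ell$, spread uniformly over its sites. On all these sites $g=su_\ell$, for one fair random sign $s$.

The loads of a decoy's children sum to $1\ge t_\ell$. By backward induction, every active level-$\ell$ cell has intensity at least $t_\ell$. So $\Lambda$ has total mass at least $40n$.

To obtain the design, normalize $\Lambda$ and average it with its translate by $(3/4,\dots,3/4)$. On the translate, negate $g$. Set $\mathbb E[y\mid x]=g(x)$. The classes are then exactly balanced.

*Step 3: the instance is usually in $\mathcal P(K,\tau)$.* Take two sites in $[0,1/4]^d$ with different values of $g$, and let $\ell$ be the first level that separates them. Both of their level-$\ell$ cells are active. The values therefore differ by at most $2u_\ell$, while the distance is at least $r_\ell$, and

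$$2u_\ell/r_\ell=16M_0\tau\le K.$$

Across the two translates, the ratio is at most $4\tau\le K$. Thus $g$ is $K$-Lipschitz on the sites. Extend it to $[0,1]^d$ with the same constant and clip it to $[-\tau,\tau]$.

For the margin condition, let $E_\ell$ be $t_\ell$ times the expected number of active level-$\ell$ cells. Then $E_0=40n$ and $E_{\ell+1}=\eta_\ell E_\ell$, so

$$E_\ell=40n\cdot41^{-\ell}(u_\ell/\tau)^\alpha.$$

The expected intensity of $\{|g|\le u_\ell\}$ is at most $\sum_{j\ge\ell}E_j\le2E_\ell$. Apply Markov's inequality at each level. Outside an event of probability $\sum_{\ell\ge1}2\cdot41^{-\ell}=0.05$, we have $\Pr(|g|\le u_\ell)\le(u_\ell/\tau)^\alpha$ for every $\ell$. On the sites, $|g|$ takes only the values $u_\ell$, so the margin condition follows.

*Step 4: the recursion.* Consider a Poisson process with intensity $\Lambda$, whose points carry votes drawn from $Q\cdot(1+g\psi_h)$. Record the observations in a cell as a list in random order.

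Let $P_\ell^h$ be the law of this list for an active level-$\ell$ cell, averaged over the random construction. Define

$$I_\ell=\mathsf H^2(P_\ell^+,P_\ell^-)/t_\ell.$$

Fix $\ell<L$, and drop the subscript from $t,u,p,\eta$. Conditioning on the form of the cell gives $P_\ell^h=(1-p)P_{\rm pl}^h+pP_{\rm dec}^h$. A decoy consists of $1/t_{\ell+1}$ independent active children, so

$$\mathsf H^2(P_{\rm dec}^+,P_{\rm dec}^-)\le I_{\ell+1}.$$

Let $U_j$ be the law of $j$ independent observations, each with a uniform site and independent votes from $Q$. With probability at least $40/41$, all children of a decoy are plain. In that case its intensity is uniform with mass $1$. It then contains exactly two points with probability $1/(2e)$, and their votes have density at least $1/4$ relative to $Q\otimes Q$. Hence, on lists of length two,

$$P_\ell^h\ge pU_2/(16e).\tag{13}$$

Use (11), the inequality $(a+a')^2\le2a^2+2a'^2$, and the bound $P_\ell^h\ge pP_{\rm dec}^h$. They give

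$$\mathsf H^2(P_\ell^+,P_\ell^-)\le2\sum\frac{(P_{\rm pl}^+-P_{\rm pl}^-)^2}{P_\ell^++P_\ell^-}+4pI_{\ell+1}.$$

We bound the sum according to the length of the list, using Lemma 4(a) below.

- Lengths $0$ and $1$ contribute nothing.
- By (13), length $2$ contributes $\lesssim\Delta^2u^4t^4/p$.
- Since $P_\ell^h\ge P_{\rm pl}^h/2$ and $p\le t\le1$, the remaining lengths contribute
$$\lesssim\sum_{j\ge3}\frac{t^j}{j!}\,2^j\big(\Delta u^2j2^j\big)^2\lesssim\Delta^2u^4t^3\le\Delta^2u^4t^4/p.$$

Dividing by $t$, we find an absolute constant $C_1$ such that

$$I_\ell\le C_1\Delta^2u_\ell^4\,t_\ell^2/\eta_\ell+4\eta_\ell I_{\ell+1}.\tag{14}$$

*Step 5: solving the recursion.* We show by backward induction that $I_\ell\le C_2\Delta^2u_\ell^4t_\ell^\gamma$, for a large enough $C_2=C_2(d,\alpha)$. At level $L$, Lemma 4(b) and $t_L\ge t_*$ give

$$I_L\lesssim\Delta^2u_L^4t_L\le t_*^{1-\gamma}\Delta^2u_L^4t_L^\gamma.$$

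For $\ell<L$, the choice of $M_{\ell+1}$ and (4) give

$$t_\ell^2/\eta_\ell\le41\cdot4^\alpha t_\ell^\gamma,\qquad \theta_\ell^{\alpha+4}t_{\ell+1}^\gamma\le M_{\ell+1}^{-(\alpha+4+d\gamma)}\le t_\ell^\gamma.$$

Substituting into (14),

$$I_\ell\le\big(41\cdot4^\alpha C_1+\tfrac4{41}C_2\big)\Delta^2u_\ell^4t_\ell^\gamma,$$

which closes the induction.

The level-$0$ cells are independent, so the two laws of the whole process satisfy $\mathsf H^2\le40nI_0$. There are two cases.

- If $L\ge1$, then $\nu\le t_0<1$ and $\mathsf H^2\lesssim n\Delta^2\tau^4\nu^\gamma$.
- If $L=0$, then $\nu\gtrsim1$, and Lemma 4(b) gives $\mathsf H^2\lesssim n\Delta^2\min(\tau^2,\tau^4\nu)$.

In both cases $\mathsf H^2\lesssim\Delta^2/\varepsilon_n^2$. Take $\Delta=c\min(1,\varepsilon_n)$, with $c\le1/4$ small enough that $\mathsf H\le0.1$. Every test of $h$ then has average error at least $0.45$.

*Step 6: from testing to estimation.* By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $0.03$. Otherwise, take $n$ of its points in random order. Independently for each point, with probability $1/2$, translate it and negate its votes. Given the instance, the result is an i.i.d. sample from the distribution in Step 2.

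Run the estimator on this sample and guess $h=\operatorname{sgn}(\hat a_1-1/2)$. If the theorem failed, this test would have error at most $0.25+0.05+0.03<0.45$, a contradiction. ∎

**Lemma 4.** *Consider a plain cell with load $t>0$ and amplitude $u\le1/2$.*

*(a) On lists of length $j$, we have $P_{\rm pl}^h=e^{-t}\frac{t^j}{j!}F_j^hU_j$, where $F_0^h=F_1^h=1$ and*

$$F_j^h\ge(1-u^2)^{j/2}\ge2^{-j},\qquad |F_j^+-F_j^-|\le6\Delta u^2j2^j.$$

*(b) $\mathsf H^2(P_{\rm pl}^+,P_{\rm pl}^-)\lesssim\Delta^2\min(tu^2,t^2u^4)$.*

*Proof.* (a) Averaging over the sign of the cell gives

$$F_j^h=\frac12\sum_{s=\pm1}\prod_{i=1}^j\big(1+su\psi_h(\boldsymbol\lambda^{(i)})\big)=\sum_{A\subseteq[j],\ |A|\text{ even}}u^{|A|}\prod_{i\in A}\psi_h(\boldsymbol\lambda^{(i)}).$$

The lower bound is the AM–GM inequality applied to the first expression. In the second, (12) shows that changing $h$ changes each product by at most $6\Delta|A|$. Only sets with $|A|\ge2$ contribute to the difference.

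(b) Reveal $s$ and the number of points. By (11) and (12), each point contributes at most $36\Delta^2u^2$. Hence $\mathsf H^2\le36\Delta^2tu^2$, which proves the claim when $tu^2\ge1$.

Now suppose $tu^2<1$. Put $\zeta=(1-u^2)^{-1/2}\le1+u^2$, $c_1=\mathbb E_Q\psi_+^2$, and $c_2=\mathbb E_Q\psi_+\psi_-$. By (12), $|c_2|\le c_1\le1$ and $c_1-c_2\le18\Delta^2$. Also,

$$\mathbb E_{U_j}\big[F_j^hF_j^{h'}\big]=\frac12\sum_{s=\pm1}\big(1+su^2\,\mathbb E_Q\psi_h\psi_{h'}\big)^j.$$

Using (11) and the lower bound in (a),

$$\mathsf H^2\le\sum_je^{-t}\frac{(t\zeta)^j}{j!}\mathbb E_{U_j}(F_j^+-F_j^-)^2=2e^{t(\zeta-1)}\big[\cosh(t\zeta u^2c_1)-\cosh(t\zeta u^2c_2)\big].$$

Here $t(\zeta-1)\le1$ and $t\zeta u^2\le2$. The mean value theorem bounds the right side by a constant times $\Delta^2t^2u^4$. ∎

**Proof of Corollary 1.** For the upper bound, append the four indicators $\mathbb 1\{\boldsymbol\lambda=\mathbf v\}$ as extra sources. Condition (1) still holds. Theorem 1, applied with $\delta/5$, estimates each $\mathbb E[y\,\mathbb 1\{\boldsymbol\lambda=\mathbf v\}]$ to within $O(\varepsilon_n)$.

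Dividing by the empirical frequency of $\mathbf v$ estimates $\mathbb E[y\mid\boldsymbol\lambda=\mathbf v]$, and hence $\Pr(y=1\mid\boldsymbol\lambda=\mathbf v)$, to the same order. Clip this probability to $[b^3,1-b^3]$, an interval that contains the truth. On this interval, the Bernoulli KL divergence is at most a constant times the squared difference.

For the lower bound, the instances of Theorem 2 give each value of $(y,\boldsymbol\lambda)$ probability at least $3/128\ge b^3$. The pattern $\mathbf v=(1,-1)$ has probability at least $3/16$, and

$$\Pr(y=1\mid\boldsymbol\lambda=\mathbf v)=\frac12+\frac{h\Delta}{1-a_1a_2}.$$

By Pinsker's inequality, a label model with excess cross-entropy below $3\Delta^2/8$ is on the correct side of $1/2$ at $\mathbf v$. It therefore identifies $h$, and Step 6 applies. ∎

**Proof of Theorem 3.** Let $\tilde\varepsilon_n^2=1/(n\tau^2)+1/(n\tau^4\nu)$.

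For the lower bound, run the construction of Theorem 2 with $L=0$, whatever the value of $t_0$. The design is then fixed, so revealing it gives no information. Lemma 4(b) gives $\mathsf H^2\lesssim\Delta^2/\tilde\varepsilon_n^2$, and Step 6 applies.

For the upper bound, skip selection and use the radius $q_0r_*$. Let $t$ be as in Step 2 of the proof of Theorem 1.

- If $t\ge8$, take $w_B=1$. That step gives $(\mathbb EV)^2/D\gtrsim\tilde\varepsilon_n^{-2}$.
- If $t<8$, take $w_B=1+1/k_B$ on cubes of positive probability. By (5) and (6), $\mathbb EV\gtrsim\sum_Bk_Bg_B^2\gtrsim k\tau^2$. Also, $D=\sum_B(1+k_B)\le(q_0r_*)^{-d}+k\lesssim n/\nu$. So again $(\mathbb EV)^2/D\gtrsim\tilde\varepsilon_n^{-2}$.

If $\tilde\varepsilon_n$ is below a small constant, then (7), Chebyshev's inequality, and Lemma 1 give error $O(\tilde\varepsilon_n)$ with probability at least $1-\delta$. Otherwise the trivial bound $|\hat a_i-a_i|\le2$ suffices. ∎
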